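# Local Consistency of Multi-Relational Bayesian Network Scores: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Schulte and Gholami state that their normalized gain turns every locally consistent Bayesian network score for i.i.d. data into a locally consistent criterion for relational data, and that three single-model upgrades do not. We analyze this theorem by elementary means. The claim about single-model upgrades is proved in full, as is the claim that the normalized gain accepts every needed edge. The remaining claim, that it rejects every redundant edge, is *false as stated*, so the theorem cannot be proved at full strength. Sampling with replacement from two users and two movies gives a counterexample for every consistent score, including BIC. We prove the claim under an added hypothesis that is necessary and sufficient. For independently drawn individuals, we also remove that hypothesis by changing the sample size in the penalty.

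keywords: Local Consistency, Bayesian Networks, Relational Data, Effective Sample Size

## Introduction

A score for Bayesian network (BN) structures is locally consistent if, given enough data, it favors adding an edge exactly when the edge captures a conditional dependence. Schulte and Gholami (n.d.), cited below as SG, ask which methods of upgrading a score from i.i.d. to relational data retain this property. Their Theorem 1, given without proof, makes two claims.

**Positive claim** The normalized gain preserves local consistency.

**Negative claim** The count, weighted and normalized single-model scores do not.

Their only assumption on the data is that database frequencies converge as the samples grow. This is too weak for the positive claim. The penalty in the normalized gain shrinks with the number of *groundings*, while the sampling noise may shrink only with the number of *individuals*.

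*Approach.* We write the normalized gain as a conditional mutual information minus a threshold. One identity does this for all edges, whether or not they add population variables. Each result then follows by comparing two numbers. The proofs use only Gibbs', Pinsker's and Markov's inequalities and the classical limit theorems for i.i.d. sums. They use no earlier consistency theorem.

*Contributions.*

1. A short proof of the negative claim, and of the positive claim for exactly those sample sequences on which it is true (Theorem 1).
2. A counterexample to the unrestricted positive claim (Theorem 2).
3. A single-model upgrade that preserves local consistency when individuals are drawn independently (Theorem 3).

*Paper Organization.* After related work and notation, we derive the identity. We then state the three theorems and prove them in order.

## Related Work

*Relational Scores.* The frequency likelihood is due to Schulte (2011). The normalized gain, the idea of bringing both structures to the larger sample size, and the informal reasons why the single-model scores fail are due to SG. Our proof of the negative claim makes those reasons exact.

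A later version (Schulte and Gholami 2017) also asserts the positive claim. As we recall its argument, which we have not rechecked, it pads the child node with inert arguments to reduce to edges that add no population variable, and then invokes the i.i.d. theory. Proposition 1 is a form of that reduction without the case distinction. Theorem 2 shows that the i.i.d. theory does not carry over even for such edges. Our statements refer to the formulation in SG.

*Consistency for I.i.d. Data.* We use local consistency in the sense of Chickering and Meek (2002). Penalty conditions like those of Lemma 3 are classical (Nishii 1988). Balov (2013) studies them for discrete BNs, and shows that BIC with node-averaged likelihoods can be inconsistent on incomplete data. The bound in Lemma 1(a) is also standard. Zhang, Wang, and Gu (2026) use it for DAG scores.

*Effective Sample Size.* Jensen and Neville (2002) showed that linkage and autocorrelation reduce the effective sample size and bias relational feature selection. Theorem 2 is an instance of this effect. Kuželka et al. (2018) bound the error of relational frequencies in terms of the number of sampled individuals. The moment calculation for Theorem 3 is the usual one for U-statistics (Hoeffding 1948).

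## Background and Notation

Logarithms have base 2. Each node has a finite domain with at least two values.

### Bayesian Networks

Fix a DAG $G$ and a node $X$ with parents $\mathbf Z$. Let $G_+$ be the DAG obtained by adding an edge $Y\to X$. The node $X$ has $d$ free parameters in $G$ and $d_+>d$ in $G_+$. Let $u=(x,y,\mathbf z)$ range over the $K$ configurations of $(X,Y,\mathbf Z)$.

For a distribution $q$ on configurations, the conditional mutual information is
$$I(q)=H_q(X\mid \mathbf Z)-H_q(X\mid Y,\mathbf Z)=\mathrm{KL}(q\,\|\,q^*),$$
where $H$ is entropy and $q^*(u)=q(\mathbf z)\,q(x\mid\mathbf z)\,q(y\mid\mathbf z)$. It is continuous in $q$, nonnegative, and symmetric in $X$ and $Y$. It vanishes exactly when $X$ and $Y$ are independent given $\mathbf Z$.

As in SG, an **i.i.d. score** assigns to a node its maximized log-likelihood minus a penalty $f(d,k)$, where $k$ is the number of rows in the data table. AIC has $f(d,k)=d$, and BIC has $f(d,k)=\frac d2\log k$. The **gain** of the edge is the score of $G_+$ minus that of $G$. Define
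$$c(k)=f(d_+,k)-f(d,k),\qquad \Gamma_k(q)=I(q)-\frac{c(k)}{k}.$$
On a table with $k$ rows and frequencies $q$, the two log-likelihoods are $-kH_q(X\mid\mathbf Z)$ and $-kH_q(X\mid Y,\mathbf Z)$. So the gain is $k\,\Gamma_k(q)$.

### Relational Data

A **database** consists of a finite sample from each population, together with the values of all functors on the sampled individuals. Nodes are terms containing population variables, such as $Likes(User,Movie)$. A **grounding** of a list of nodes assigns a sampled individual to each of its population variables.

Let $n$ and $n_+$ be the numbers of groundings of $(X,\mathbf Z)$ and $(X,Y,\mathbf Z)$. The **grounding table** has $n_+$ rows, listing the value of $(X,Y,\mathbf Z)$ under each grounding. For a database, $q$ denotes the frequency distribution of this table.

## Relational Model Comparison

The count log-likelihood $L$ of a node is the usual maximized log-likelihood, with counts of groundings in place of counts of rows. The frequency log-likelihood is $\overline L=L/n$ in $G$ and $\overline L_+=L_+/n_+$ in $G_+$.

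### The Normalized Gain

SG's **normalized gain** is $\overline L_+-\overline L-c(n_+)/n_+$.

**Proposition 1** *On every database, the normalized gain equals $\Gamma_{n_+}(q)$. It therefore has the same sign as the i.i.d. gain on the grounding table.*

*Proof.* Each grounding of $(X,\mathbf Z)$ extends to exactly $n_+/n$ groundings of $(X,Y,\mathbf Z)$. So the database frequencies of $(X,\mathbf Z)$ form a marginal of $q$. Hence $\overline L=-H_q(X\mid\mathbf Z)$ and $\overline L_+=-H_q(X\mid Y,\mathbf Z)$, and their difference is $I(q)$. ∎

### Single-Model Scores

The same expressions for $\overline L$ and $\overline L_+$ give the gains in Table 1.

| Upgrade | Local score | Gain |
|---|---|---|
| Count | $L-f(d,n)$ | $nH_q(X\mid\mathbf Z)-n_+H_q(X\mid Y,\mathbf Z)-\delta$ |
| Weighted | $\overline L-f(d,n)$ | $I(q)-\delta$ |
| Normalized | $\overline L-f(d,n)/n$ | $I(q)+f(d,n)/n-f(d_+,n_+)/n_+$ |

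Table 1: The upgrades in SG's Table 6. Here $\delta=f(d_+,n_+)-f(d,n)$.

## Consistency Analysis

A **sample sequence** is a sequence of possibly random databases with two properties. Its population sample sizes are nonrandom and all tend to infinity, so that $n_+\to\infty$. Its frequencies converge in probability to a generating distribution $p$, which is SG's identifiability assumption. An edge is **needed** if $I(p)>0$ and **redundant** if $I(p)=0$.

**Definition 1** *A gain is **locally consistent** on a sample sequence if, for each edge, the following hold with probability tending to one.*

1. *If the edge is needed, its gain is positive.*
2. *If the edge is redundant, its gain is negative.*

A score is **i.i.d.-consistent** if its gain has this property for i.i.d. rows from every $p$. An upgrade method **preserves local consistency** if it turns each i.i.d.-consistent score into a gain that is locally consistent on every sample sequence. SG call such a method relatively locally consistent. They do not specify a mode of convergence, so we treat other readings after the proof of Theorem 2.

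**Definition 2** *A sample sequence is **regular** if $n_+I(q)$ is bounded in probability for each redundant edge.*

Regularity is the hypothesis missing from SG.

**Theorem 1**

1. *Fix a sample sequence. The normalized gain of every i.i.d.-consistent score satisfies clause 1. These gains all satisfy clause 2 if and only if the sequence is regular.*
2. *Each upgrade of AIC or BIC in Table 1 fails to be locally consistent on some regular sequence. As BIC is i.i.d.-consistent, none of the three methods preserves local consistency.*

**Theorem 2** *There is a relational structure with four individuals and a redundant edge with the following property. For every i.i.d.-consistent score, under sampling with replacement with suitable sample sizes tending to infinity, the normalized gain of the edge is positive with probability tending to one. For BIC, equal sample sizes suffice.*

For the last theorem we define **independent sampling**. Each population carries a probability measure, and the functors are measurable. Individuals are drawn independently, and each draw counts as a separate member of the sample. The distribution $p$ is obtained by giving each population variable its own independent draw.

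We also require that configurations with $p(u)=0$ almost surely do not occur in the sample. This is automatic if $p$ is positive. It is also automatic for finite or countable populations, where each drawn individual has positive mass. In particular, sampling with replacement is covered.

**Theorem 3** *Let $m$ be the smallest population sample size. For every i.i.d.-consistent score, the single-model score $\overline L-f(d,m)/m$ is locally consistent under independent sampling as $m\to\infty$.*

### Three Lemmas

Gibbs' inequality says that $\mathrm{KL}(q\|s)\ge0$, and Pinsker's implies that $\mathrm{KL}(q\|s)\ge\frac12\|q-s\|_1^2$ (Cover and Thomas 2006).

**Lemma 1**

*(a) If $I(s)=0$ and $q$ vanishes wherever $s$ does, then*
$$I(q)\le 2\sum_{u:\,s(u)>0}\frac{(q(u)-s(u))^2}{s(u)}.$$

*(b) If $X,Y\in\{-1,1\}$ and $\mathbf Z$ is constant, then $I(q)\ge\frac12\mathrm{Cov}_q(X,Y)^2$.*

*(c) Let $q$ be the frequency distribution of a random table with $k$ rows. Suppose that, given the $Y$ and $\mathbf Z$ columns, the $X$ entries are independent, with laws $\theta(\cdot\mid\mathbf z)$ depending only on the row's value $\mathbf z$. Then $\mathbb E[kI(q)]\le 2K$.*

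*Proof.* (a) Both $s$ and $q^*$ factor into a law for $\mathbf z$, a law for $x$ given $\mathbf z$, and a law for $y$ given $\mathbf z$. Gibbs' inequality for each factor gives $\sum q\log q^*\ge\sum q\log s$, that is, $I(q)\le\mathrm{KL}(q\|s)$. Since $\ln t\le t-1$,
$$(\ln 2)\,\mathrm{KL}(q\|s)\le\sum \frac{q^2}{s}-1=\sum\frac{(q-s)^2}{s}.$$
The bound follows because $1/\ln 2<2$.

(b) We have $|\mathrm{Cov}_q(X,Y)|=|\sum_u xy\,(q(u)-q^*(u))|\le\|q-q^*\|_1$. Apply Pinsker's inequality.

(c) Condition on the $Y$ and $\mathbf Z$ columns, and put $s(u)=\theta(x\mid\mathbf z)\,q(y,\mathbf z)$. Then $I(s)=0$. The count $kq(u)$ is binomial with mean $ks(u)$, so $(q(u)-s(u))^2$ has conditional mean at most $s(u)/k$. Apply (a). ∎

The next two lemmas concern the penalty condition
$$c(k)\to\infty\quad\text{and}\quad c(k)/k\to0.\tag{1}$$

**Lemma 2** *Assume (1). Let $k\to\infty$ through nonrandom values, and let $q\to p$ in probability. Then $\Gamma_k(q)$ satisfies clause 1. It satisfies clause 2 whenever $kI(q)$ is bounded in probability.*

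*Proof.* By continuity, $\Gamma_k(q)\to I(p)$ in probability. If $kI(q)$ is bounded in probability, then $k\Gamma_k(q)=kI(q)-c(k)\to-\infty$ in probability. ∎

**Lemma 3** *A score is i.i.d.-consistent if and only if (1) holds for every edge. In particular, BIC is i.i.d.-consistent.*

*Proof.* Assume (1). For i.i.d. rows we have $q\to p$. At a redundant edge, Lemma 1(c) and Markov's inequality bound $kI(q)$ in probability. So Lemma 2 applies.

Conversely, assume i.i.d.-consistency. Let $\mathbf Z$ be constant, and let $X$ and $Y$ be independent and uniform on two values each, labelled $\pm1$. With bars denoting sample means,
$$\sqrt k\,\mathrm{Cov}_q(X,Y)=\sqrt k\,\overline{xy}-(\sqrt k\,\bar x)\,\bar y$$
converges in law to a standard normal $W$. Suppose $c(k)\le C$ along a subsequence. By Lemma 1(b), the gain along it is positive with probability at least $\Pr(W^2>2C)-o(1)$, contradicting clause 2. Hence $c(k)\to\infty$.

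Given $\varepsilon>0$, correlate the two signs slightly, so that $0<I(p)<\varepsilon$. By clause 1 and continuity, $c(k)/k<I(q)<\varepsilon$ with probability tending to one. As $c$ is nonrandom, $c(k)/k<\varepsilon$ for all large $k$. ∎

### Proof of Theorem 1, Part 1

By Proposition 1 the normalized gain is $\Gamma_{n_+}(q)$, and by Lemma 3 its penalty satisfies (1). Lemma 2 with $k=n_+$ gives clause 1 on every sample sequence, and clause 2 on every regular one.

Conversely, suppose $n_+I(q)$ is not bounded in probability at some redundant edge. Then there are $\varepsilon>0$ and a subsequence whose $t$-th database satisfies $\Pr(n_+I(q)>t)\ge\varepsilon$. We may choose it so that its values $k_t$ of $n_+$ increase strictly and satisfy $k_t\ge t^2$.

Let $h(k)=\#\{t:k_t\le k\}$. Then $h(k)\to\infty$, $h(k)\le\sqrt k$ and $h(k_t)=t$. Charge $h(k)/(d_+-d)$ per parameter, where $d$ and $d_+$ belong to this fixed edge. The resulting score is i.i.d.-consistent by Lemma 3. On the $t$-th database its normalized gain is $(n_+I(q)-t)/n_+$, which is positive with probability at least $\varepsilon$. So clause 2 fails. ∎

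*Example.* Lemma 1(c) verifies the regularity bound whenever the grounding table has i.i.d. rows. With $X$ and $Y$ exchanged, it also covers the edge $Rating(User,Movie)\to Age(User)$ when $\mathbf Z$ is empty and the ratings are i.i.d. and independent of the ages.

### Proof of Theorem 1, Part 2

One structure supplies all our counterexamples. It has two users $a\in\{-1,1\}$ and two movies $b\in\{-1,1\}$, with
$$Taste(a)=a,\quad Genre(b)=b,\quad Watched(a,b)=\min(a,b),\quad Likes(a,b)=ab.$$
Draw $N$ users and $M$ movies uniformly with replacement. Equivalently, take the first $N$ and $M$ members of two infinite populations labelled by independent fair signs.

Under a uniformly chosen grounding, $a$ and $b$ are independent signs whose means are the sample means $\bar a$ and $\bar b$. These tend to zero almost surely, so $q\to p$ almost surely. Each example uses a network of two nodes, with $\mathbf Z$ empty, $d=1$ and $d_+=2$.

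For the present proof take $N=M\ge5$ and $X=Taste$, so that $n=N$ and $n_+=N^2$. Write $f(d,k)=d\,g(k)$, with $g(k)=1$ for AIC and $g(k)=\frac12\log k$ for BIC. In both cases
$$\delta=2g(N^2)-g(N)\ge1\quad\text{and}\quad g(N^2)\le2g(N).$$

**Count score.** Let $Y=Watched$. The edge is needed, since $Y=1$ forces $X=1$. Also $H_p(X\mid Y)>0$, since $Y=-1$ leaves $X$ undetermined. The gain is at most $N-N^2H_q(X\mid Y)$, which tends to $-\infty$. Clause 1 fails.

**Weighted score.** For the same edge, $I(q)\le H_q(X)\le1\le\delta$, so the gain is never positive. Clause 1 fails.

**Normalized score.** Let $Y=Genre$. Then $I(p)=I(q)=0$, and the gain is
$$\frac{g(N)}{N}-\frac{2g(N^2)}{N^2}\ge\frac{g(N)(N-4)}{N^2}>0.$$
Clause 2 fails.

Both sequences are regular: the first network has no redundant edge, and the second has $I(q)=0$. ∎

### Proof of Theorem 2

In the same structure, take $X=Taste$ and $Y=Likes$. Under $p$, the pair $(a,ab)$ is uniform on $\{-1,1\}^2$, so the edge is redundant. Under $q$, the means of $X$, $Y$ and $XY$ are $\bar a$, $\bar a\bar b$ and $\bar b$. Hence
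$$\mathrm{Cov}_q(X,Y)=\bar b\,(1-\bar a^2).$$
By Proposition 1 the normalized gain is $\Gamma_{NM}(q)$, and Lemma 1(b) gives
$$M\,\Gamma_{NM}(q)\ \ge\ \tfrac12\big(\sqrt M\,\bar b\big)^2(1-\bar a^2)^2-\frac{c(NM)}{N}.\tag{2}$$
As $N,M\to\infty$, the first term converges in law to $W^2/2$, which is almost surely positive. It therefore suffices to make $c(NM)/N\to0$.

For BIC and $N=M$, this quantity is $(\log N)/N$. For any i.i.d.-consistent score, Lemma 3 lets us choose $N=N(M)\ge M$ with $|c(NM)|/(NM)\le M^{-2}$. Then $|c(NM)|/N\le1/M$. ∎

The reversed edge $Taste\to Likes$ has the same $I(q)$, $c$ and $n_+$. So the failure also occurs for an edge that adds no population variable.

*Other readings of the limit.* Suppose the clauses must hold almost surely for all large samples. BIC still qualifies on i.i.d. data. Clause 1 follows from the strong law, and at a redundant edge Lemma 1(a) and the law of the iterated logarithm give $kI(q)=O(\log\log k)$. Theorem 2 again refutes the positive claim.

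Suppose instead that the clauses must eventually hold on every deterministic sequence of growing tables with convergent frequencies. A score with this property would be i.i.d.-consistent. It would also eventually reject the edge on almost every sequence of grounding tables in Theorem 2, which is a contradiction. So no score has the property. Every upgrade method then preserves it vacuously, and the negative claim becomes false.

### Proof of Theorem 3

Since $\overline L_+-\overline L=I(q)$, the gain of the new score is $\Gamma_m(q)$. Let $(X,Y,\mathbf Z)$ contain $r$ population variables. Fix a configuration $u$, and for each grounding $\gamma$ put
$$\xi_\gamma=\mathbf 1[\gamma\text{ yields }u]-p(u).$$

A pair of groundings $(\gamma,\gamma')$ fills $2r$ positions with draws. If these are $2r$ different draws, then $\xi_\gamma$ and $\xi_{\gamma'}$ are independent with mean zero. Two given positions hold the same draw in at most a fraction $1/m$ of all pairs. As $|\xi_\gamma|\le1$,
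$$\mathbb E\,(q(u)-p(u))^2=\frac1{n_+^2}\sum_{\gamma,\gamma'}\mathbb E[\xi_\gamma\xi_{\gamma'}]\le\binom{2r}{2}\frac1m.$$
Thus $q\to p$ in probability. At a redundant edge, Lemma 1(a) with $s=p$ shows that $mI(q)$ has bounded expectation, so it is bounded in probability. Lemmas 3 and 2, with $k=m$, give both clauses. ∎

## Conclusions

SG's negative claim holds as stated, and their normalized gain eventually accepts every needed edge. It rejects redundant edges for all i.i.d.-consistent scores exactly on regular sample sequences, and sampling with replacement need not be regular.

Evaluating the penalty at the smallest population sample size restores local consistency under independent sampling. The resulting score is decomposable and depends on one model only. On an i.i.d. table, it is the original score divided by the number of rows.

## References

Balov, N. 2013. Consistent model selection of discrete Bayesian networks from incomplete data. *Electronic Journal of Statistics* 7. arXiv:1105.4507.

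Chickering, D. M., and Meek, C. 2002. Finding optimal Bayesian networks. In *UAI*, 94–102.

Cover, T. M., and Thomas, J. A. 2006. *Elements of Information Theory*. Wiley, 2nd edition.

Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19(3):293–325.

Jensen, D., and Neville, J. 2002. Linkage and autocorrelation cause feature selection bias in relational learning. In *ICML*.

Kuželka, O.; Wang, Y.; Davis, J.; and Schockaert, S. 2018. Relational marginal problems: Theory and estimation. In *AAAI*. arXiv:1709.05825.

Nishii, R. 1988. Maximum likelihood principle and model selection when the true model is unspecified. *Journal of Multivariate Analysis* 27(2):392–403.

Schulte, O. 2011. A tractable pseudo-likelihood function for Bayes nets applied to relational data. In *SIAM SDM*, 462–473.

Schulte, O., and Gholami, S. n.d. Consistent Bayesian network scores for multi-relational data. Simon Fraser University.

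Schulte, O., and Gholami, S. 2017. Locally consistent Bayesian network scores for multi-relational data. In *IJCAI*, 2693–2700.

Zhang, W.; Wang, Y.; and Gu, Y. 2026. Discrete causal representation learning. arXiv:2603.25017.
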